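# Transport of Measures with Unique Closed-Loop Solutions under Robust Reachability

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study controllability of the continuity equation of a nonlinear control system on a closed manifold of dimension at least two. For control-affine systems with a convex compact control set, Elamvazhuthi, Liu, Li and Osher showed that reachability between the supports of two measures yields a Borel feedback for which *some* closed-loop solution joins them. We assume that this reachability survives small changes of the end points and the horizon, and that the strong accessibility rank condition holds on the supports. We then allow non-affine dynamics and any compact control set, and prove that the measures can be joined with a *unique* closed-loop solution if and only if the target is a Borel image of the initial measure. For a non-atomic initial measure the feedback can be taken locally patchy, with cost arbitrarily close to the Kantorovich value if the point-to-point cost is continuous. When the assumptions hold on the whole manifold, every Borel map is the terminal map of a feedback having exactly one trajectory from every initial state. Examples show that uniqueness can fail if either assumption is dropped.**

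## I. INTRODUCTION

The Benamou–Brenier formula [8] turns optimal transport into a control problem for the continuity equation. If the velocities are restricted to those of a control system, it becomes a model for steering many identical agents with one feedback law. For this interpretation, the feedback should determine the motion. It is not enough that the desired evolution be one of several solutions of the closed-loop equation.

Transport with control costs has been studied for linear systems [10] and in the sub-Riemannian setting [2], [16]. For driftless systems and sufficiently regular densities, feedback that is smooth in the state is available [1], [9], [18]. Such feedback generates homeomorphisms, so it cannot join general measures. For a localized control acting in all directions, Duprez, Morancey and Rossi [11] obtain approximate controllability with Lipschitz fields, and exact controllability with Borel fields at the price of uniqueness.

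Our starting point is the controllability theorem of Elamvazhuthi, Liu, Li and Osher [15, Theorem III.6]. It concerns a control-affine system on a closed manifold with a convex compact control set. If each point of $\operatorname{supp}\mu_T$ is reachable from each point of $\operatorname{supp}\mu_0$, it gives a Borel feedback and a solution joining $\mu_0$ to $\mu_T$. Elamvazhuthi [12] extends this to $\mathbb R^d$ and to feasible transport plans, and proves uniqueness for optimal feedback in settings without singular minimizers. The general constructions in [12], [13], [15] average the controls of trajectories that cross. This step uses convexity and does not provide uniqueness. Crossing is identified in [14, Section 3.1] as the obstacle to realizing individual trajectories by one feedback.

**Contributions:** We avoid averaging by constructing a family of trajectories that do not cross, together with a feedback that admits no other trajectories from the initial set. We assume that the dimension is at least two, that reachability is robust, and that a rank condition holds on the supports (Definition III.1). The last assumption follows from robust reachability for analytic systems. Under these assumptions we prove the following.

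1. Convexity of the control set and affine dependence on the control can both be removed from the theorem of [15]. The measures with which a unique closed-loop solution is possible are exactly the pairs with $\mu_T=S_\#\mu_0$ for a Borel map $S$ (Theorem III.9). Singular measures and singular minimizers are allowed.
2. If the assumptions hold on the closure of the graph of a Borel map, one feedback realizes that map from every point of its domain (Theorem III.7).
3. If the point-to-point cost is continuous and $\mu_0$ is non-atomic, requiring uniqueness does not change the infimum of the transport cost (Theorem IV.1).

Our reachability hypothesis is stronger than that of [15], so our theorem does not contain the boundary cases covered there. Section V shows that uniqueness is false under the hypothesis of [15] alone.

Several ingredients are borrowed. Ordered patches come from Ancona and Bressan [7]. Flows with infinitely many refinement steps appear in Aizenman [4] and in Kumar [20], who moves a Cantor set onto a torus by an unconstrained vector field. Our general position argument follows the pattern of the Mycielski–Kuratowski theorem [17, Section 19]. The relation $\ll$ below imitates the chronological relation of Lorentzian geometry.

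Section II formulates the problem, and Section III proves the controllability results. Section IV treats the transport cost. Section V contains examples and counterexamples.

## II. PROBLEM FORMULATION

The following assumptions are in force throughout. The state space $M$ is a connected compact Riemannian manifold without boundary, of dimension $d\ge2$. The control set $U$ is a nonempty compact metric space, and $T>0$. We consider

$$\dot x(t)=f(x(t),w(t)), \tag{II.1}$$

where each $f(\cdot,v)$ is a smooth vector field, and $f$ and $\partial_xf$ are continuous on $M\times U$. We put $\Lambda=\max|f|$. The control-affine case is

$$f(x,v)=g_0(x)+\sum_{i=1}^n v_ig_i(x),\qquad U\subset\mathbb R^n. \tag{II.2}$$

A *control* is a measurable map $w:\mathbb R\to U$. Its flow from time $s$ to time $t$ is denoted by $\Phi^w_{s,t}$, and $\Psi^w_t:=\Phi^w_{T/2,t}$. We use two standard facts.

- **(F1)** The flow is locally Lipschitz in $(s,t,x)$. For $s,t\in[0,T]$, the diffeomorphisms $\Phi^w_{s,t}$ have a Lipschitz constant $\Lambda'$ independent of $w$.
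- **(F2)** On a bounded interval, every control is an almost everywhere limit of piecewise constant controls. Such convergence implies uniform convergence of trajectories.

A *feedback* is a Borel map $u:[0,T]\times M\to U$. A *$u$-trajectory* is an absolutely continuous curve with $\dot x=f(x,u(t,x))$ almost everywhere. A *solution* of

$$\partial_t\mu_t+\nabla\cdot\big(f(\cdot,u(t,\cdot))\mu_t\big)=0 \tag{II.3}$$

is a narrowly continuous curve $\mu:[0,T]\to\mathcal P(M)$ of probability measures such that, for all $g\in C^\infty([0,T]\times M)$,

$$\int_0^T\!\!\int_M\big[\partial_tg+\partial_xg\cdot f(x,u(t,x))\big]\,d\mu_t\,dt=\int_M g(T,\cdot)\,d\mu_T-\int_M g(0,\cdot)\,d\mu_0 .$$

**Definition II.1.** *A feedback **steers** $\mu_0$ to $\mu_T$ if some solution of (II.3) has these initial and terminal values. It steers $\mu_0$ to $\mu_T$ **uniquely** if, in addition, there is no other solution with initial value $\mu_0$.*

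We use the superposition principle [6, Theorem 8.2.1], applied after embedding $M$ in a Euclidean space. It states that $(\mu_t)$ is a solution if and only if $\mu_t=(e_t)_\#\eta$, where $e_t(\gamma)=\gamma(t)$ and $\eta$ is a probability measure on $C([0,T];M)$ concentrated on $u$-trajectories. We call $\eta$ a *lift* of the solution. The following consequences are of a standard kind; compare [5].

**Lemma II.2.** *(a) If $\mu_0$-almost every point starts exactly one $u$-trajectory on $[0,T]$, then (II.3) has at most one solution with initial value $\mu_0$.*

*(b) If $u$ steers $\mu_0$ to $\mu_T$ uniquely, then $\mu_T=S_\#\mu_0$ for a Borel map $S:M\to M$.*

*Proof.* Disintegrate a lift as $\eta=\int\eta_x\,d\mu_0(x)$ with respect to $e_0$. In case (a), almost every $\eta_x$ is the Dirac mass at the unique trajectory from $x$. This determines $\eta$.

For (b), let $\sigma_x=(e_T)_\#\eta_x$. Fix a Borel set $B\subset M$ and let $A=\{x:0<\sigma_x(B)<1\}$. For $x\in A$, condition $\eta_x$ on the event $\gamma(T)\in B$. The result is the lift of a solution with initial value $\mu_0$, whose terminal mass in $B$ is larger by $\int_A(1-\sigma_x(B))\,d\mu_0$. Uniqueness forces $\mu_0(A)=0$. Letting $B$ range over a countable base shows that $\sigma_x=\delta_{S(x)}$ almost everywhere, with $S$ Borel. □

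## III. CONTROLLABILITY

For points $p=(s,x)$ and $q=(t,y)$ of $\mathbb R\times M$, write $p\prec q$ if $s<t$ and $\Phi^w_{s,t}(x)=y$ for some control $w$. Write $p\ll q$ if $p'\prec q'$ for all $p'$ near $p$ and all $q'$ near $q$. The relation $\prec$ is transitive, and $\ll$ is open.

**Definition III.1.** *A point $y$ is **robustly reachable** from $x$ if $(0,x)\ll(T,y)$. The **rank condition** holds at $x$ if the Lie algebra generated by the fields $\partial_t+f(\cdot,v)$, $v\in U$, spans the tangent space of $\mathbb R\times M$ at $(0,x)$. A pair $(x,y)$ is **admissible** if $y$ is robustly reachable from $x$ and the rank condition holds at $x$ and at $y$.*

The admissible pairs form an open subset of $M\times M$. For (II.2), with $U$ affinely spanning $\mathbb R^n$, the rank condition is the strong accessibility condition of [22]: the fields $g_1,\dots,g_n$ and their iterated brackets with $g_0,\dots,g_n$ span $T_xM$.

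The **idea of the proof** is to index the desired pairs of end points by a totally disconnected compact set. Finitely many disjoint tubes carry all these pairs across the middle of the time interval. Each tube is then split into thinner tubes, which extend closer to the times $0$ and $T$. Since $d\ge2$, the new tubes can be kept disjoint. Near time $0$, auxiliary tubes collect all other trajectories from the initial set, so only the intended ones remain in the limit.

We first record the reachability properties that permit this refinement.

**Lemma III.2.** *(a) If $p\ll q\prec p'$ or $p\prec q\ll p'$, then $p\ll p'$.*

*(b) Suppose that the rank condition holds at $x$, and let $p=(s,x)$. For every $\delta>0$ there are points $p^\pm$, at times $s\pm\delta$, with $p^-\ll p\ll p^+$.*

*(c) Let $p$ be as in (b). If $p\ll p'$, then at every strictly intermediate time there is a point $q$ with $p\ll q\prec p'$. If $p'\ll p$, then at every strictly intermediate time there is a point $q$ with $p'\prec q\ll p$.*

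*Proof.* In each part the two assertions are exchanged by time reversal, so we prove one.

(a) Let $w$ steer $q$ to $p'$. Following $w$ backward from any point near $p'$ leads to a point near $q$. That point is reachable from every point near $p$.

(b) We use Krener's theorem [19], [3, Chapter 8]. It states that if a family of smooth vector fields is bracket generating at a point, then every neighborhood of that point contains a nonempty open set of points reachable from it. The same holds for the reversed family.

Take a neighborhood $O$ of $p$ on which the rank condition holds and the time is less than $s+\delta$. There is a nonempty open set $O_1\subset O$ reachable from $p$. Fix $m\in O_1$. There are nonempty open sets $O_2\subset O_1$ and $O_3\subset O$ such that every point of $O_2$ reaches $m$, and $m$ reaches every point of $O_3$. A control steering $p$ into $O_2$ also steers all nearby points into $O_2$. Hence $p\ll q$ for every $q\in O_3$. Prolong a trajectory from $q$ to time $s+\delta$ and apply (a).

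(c) The point $p^+$ in (b) tends to $p$ as $\delta\to0$, because speeds are bounded. Thus $p^+\prec p'$ for small $\delta$. Take $\delta$ so small that $p^+$ precedes the prescribed time, let $q$ be the point at that time on a trajectory from $p^+$ to $p'$, and apply (a). □

We next describe the feedback laws. They are a time-dependent version of those in [7]. Fix a default value $v_*\in U$.

**Definition III.3.** *Let $J\subset[0,T]$ be a compact interval, $w$ a piecewise constant control, $y\in M$ and $r>0$. The corresponding **patch** is*

$$P(J,w,y,r)=\big\{(t,\Psi^w_t(y')):\ t\in J,\ \operatorname{dist}(y',y)<r(1+t/T)\big\}.$$

*Its **axis** is the curve $t\mapsto\Psi^w_t(y)$.*

*A feedback $u$ is **patchy** on $J$ if there is a list of patches $P_1,\dots,P_N$ over $J$, with controls $w_1,\dots,w_N$, having the following property. For $t$ interior to $J$, $u(t,x)=w_i(t)$ for the least $i$ with $(t,x)\in P_i$, and $u(t,x)=v_*$ if there is no such $i$. A feedback is **locally patchy** if $(0,T)$ is a locally finite union of intervals on which it is patchy.*

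A patch is relatively open in $J\times M$. Its section at any time lies within distance $2\Lambda'r$ of its axis.

**Lemma III.4.** *(a) A locally patchy feedback $u$ has a trajectory on $[t_0,T]$ from every $(t_0,x_0)\in(0,T)\times M$.*

*(b) Let $u$ be any feedback, $P$ a patch over $J$ with control $w$, and $x(\cdot)$ a $u$-trajectory on $[s,s']\subset J$ with $(s,x(s))\in P$. Suppose that $u(t,x(t))=w(t)$ for almost every $t$ at which $(t,x(t))\in P$. Then $x(\cdot)$ is a trajectory of $w$ and remains in $P$.*

*(c) If $u$ is patchy on $J$, a $u$-trajectory on $J$ that meets $\bigcup_iP_i$ lies in $\bigcup_iP_i$ at the final time of $J$.*

*Proof.* (a) Consider one interval on which $u$ is patchy. Let $\bar P_i$ be the closed set defined as $P_i$ is, but with a non-strict inequality. Start with the least $i$ such that $(t_0,x_0)\in\bar P_i$. If there is none, put $i=N+1$ and $w_{N+1}\equiv v_*$. Follow $w_i$ until the curve meets some $\bar P_j$ with $j<i$. This takes positive time. If $i\le N$, the curve lies in $P_i$ after $t_0$, because the radius increases strictly. It is therefore a $u$-trajectory. Now repeat with the smaller index. After at most $N+1$ steps we reach the end of the interval. Concatenation gives a Lipschitz curve on $[t_0,T)$, which extends to $T$.

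(b) The trajectory of $w$ from $(s,x(s))$ stays in $P$. Suppose that it agrees with $x(\cdot)$ up to a time $t<s'$. Since $P$ is relatively open, $x(\cdot)$ stays in $P$ a little longer. It then solves the same Lipschitz equation, so the agreement continues. By continuity it continues up to $s'$.

(c) Apply (b) to the patch of least index that the trajectory meets. □

The next proposition contains the main construction.

**Proposition III.5.** *Let $Z$ be a nonempty, compact, totally disconnected metric space. Let $\alpha,\beta:Z\to M$ be continuous, with $(\alpha(z),\beta(z))$ admissible for every $z$. Then there are a locally patchy feedback $u$ and a continuous map $z\mapsto\gamma_z\in C([0,T];M)$ with the following properties.*

*(i) Each $\gamma_z$ is a $u$-trajectory from $\alpha(z)$ to $\beta(z)$. If $z\ne z'$, then $\gamma_z(t)\neq\gamma_{z'}(t)$ for all $t\in(0,T)$.*

*(ii) For $0<\tau\le T$, every $u$-trajectory on $[0,\tau]$ that starts in $\alpha(Z)$ is the restriction of some $\gamma_z$.*

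*(iii) Let $\Gamma=\{(t,\gamma_z(t)):0<t<T,\ z\in Z\}$. If a feedback $\tilde u$ equals $u$ outside $\Gamma$, then every $\tilde u$-trajectory is a $u$-trajectory.*

*Proof.* We construct times $t_k>0$ with $t_1<T/2$ and $t_{k+1}\le t_k/2$, and put $I_k=[t_k,T-t_k]$. Say that a pair $(w,y)$ *serves* $z$ on $I_k$ if

$$(0,\alpha(z))\ll\big(t_k,\Psi^w_{t_k}(y)\big),\qquad \big(T-t_k,\Psi^w_{T-t_k}(y)\big)\ll(T,\beta(z)). \tag{III.1}$$

For fixed $w$, this condition is open in $(z,y)$. It also persists under sufficiently close approximations of $w$ as in (F2).

At level $k$ we construct a finite partition $\mathcal E_k$ of $Z$ into nonempty clopen sets, and patches $P_E=P(I_k,w_E,y_E,r_E)$ for $E\in\mathcal E_k$. They will satisfy the following conditions.

1. $\operatorname{diam}E\le1/k$, and $(w_E,y_E)$ serves every $z\in E$ on $I_k$.
2. The patches $P_E$, $E\in\mathcal E_k$, are pairwise disjoint, and $\sum_{E\in\mathcal E_k} r_E\le1/k$.
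3. If $k>1$, each $E\in\mathcal E_k$ lies in some $F\in\mathcal E_{k-1}$, with $w_E=w_F$ on $I_{k-1}$ and $\bar B(y_E,2r_E)\subset B(y_F,r_F)$.

Condition 3 implies that the part of $P_E$ over $I_{k-1}$ lies in $P_F$.

**Step 1. The first level.** Fix any $t_1\in(0,T/2)$, and let $z\in Z$. For $\delta<t_1$, Lemma III.2(b) gives points $p^+$ and $p^-$, at times $\delta$ and $T-\delta$, with

$$(0,\alpha(z))\ll p^+,\qquad p^-\ll(T,\beta(z)).$$

As $\delta\to0$, they tend to $(0,\alpha(z))$ and $(T,\beta(z))$. Robust reachability therefore gives $p^+\prec p^-$ for small $\delta$. By Lemma III.2(a), a trajectory joining them defines a pair $(w,y)$ that serves $z$ on $I_1$. By (F2) we may take $w$ piecewise constant.

The same pair serves a neighborhood of $z$. Since $Z$ is compact and totally disconnected, we obtain a partition and pairs satisfying condition 1. As each $E$ is compact, condition 1 survives a small displacement of $y_E$.

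We now displace the centers one at a time. Let $\xi$ be an axis that has already been fixed. The curve $t\mapsto\Psi^{w_E}_t(y)$ meets $\xi$ at some time of $I_1$ exactly when

$$y\in\big\{(\Psi^{w_E}_t)^{-1}(\xi(t)):t\in I_1\big\}. \tag{III.2}$$

This set is the image of a Lipschitz curve, so it has volume zero because $d\ge2$. An arbitrarily small displacement of $y_E$ thus avoids all earlier axes. The graphs of the axes are now disjoint compact sets, and sufficiently small radii give condition 2.

**Step 2. The next level.** Suppose that level $k$ has been constructed. Let $O_k\subset M$ be the union of the sections at time $t_k$ of the patches $P_F$, $F\in\mathcal E_k$. This set is open.

By condition 1 and (F2), each point of $\{0\}\times\alpha(Z)$ is steered into $O_k$ at time $t_k$ by a piecewise constant control. The same control works for all nearby initial times and states. Since $\alpha(Z)$ is compact, we can choose $t_{k+1}\le t_k/2$ so small that every point of

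$$N_{k+1}=\{x:\operatorname{dist}(x,\alpha(Z))\le\Lambda t_{k+1}\},$$

starting at time $t_{k+1}$, can be steered into $O_k$ in this way. Surround each of these trajectories by a patch over $J_k=[t_{k+1},t_k]$, so thin that its final section lies in $O_k$. The initial sections of finitely many of these patches cover $N_{k+1}$. We call them the *auxiliary patches* over $J_k$.

Let $z\in F\in\mathcal E_k$. By Lemma III.2(c), the axis of $P_F$ can be prolonged in both directions to $I_{k+1}$ so that (III.1) holds at level $k+1$. We obtain a control $w$, equal to $w_F$ on $I_k$, such that $(w,y_F)$ serves $z$ on $I_{k+1}$. Approximating only on the two new intervals makes $w$ piecewise constant.

As in Step 1, partition each $F$ into finitely many clopen sets satisfying condition 1. Displace the new centers slightly, each within its ball $B(y_F,r_F)$, so that all the new axes are disjoint over $I_{k+1}$. Sufficiently small radii then give conditions 2 and 3.

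**Step 3. The feedback.** Define $u$ to be patchy on each of the following intervals.

- On $I_1$, use the patches of level $1$.
- On $J_k$, list first the restrictions of the patches of level $k+1$, and then the auxiliary patches over $J_k$.
- On $[T-t_k,T-t_{k+1}]$, use the restrictions of the patches of level $k+1$.

At a common end point, use the rule of the interval nearer to $T/2$. At times $0$ and $T$, put $u=v_*$. Then $u$ is Borel and locally patchy. Conditions 2 and 3 give, by induction on the level,

$$u(t,x)=w_E(t)\qquad\text{for all }(t,x)\in P_E,\ E\in\mathcal E_k,\ k\ge1. \tag{III.3}$$

**Step 4. Proof of (i).** Let $E_k(z)$ be the member of $\mathcal E_k$ containing $z$. By condition 3, the balls $B(y_{E_k(z)},r_{E_k(z)})$ have exactly one common point $y_z$. Define

$$\gamma_z(t)=\Psi^{w_{E_k(z)}}_t(y_z),\qquad t\in I_k .$$

These definitions are consistent. Over $I_k$ the curve lies in $P_{E_k(z)}$, so it is a $u$-trajectory by (III.3). It is $\Lambda$-Lipschitz and extends to $[0,T]$.

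By (III.1), the axis of $P_{E_k(z)}$ at time $t_k$ is within $\Lambda t_k$ of $\alpha(z)$. Hence

$$\operatorname{dist}(\gamma_z(t_k),\alpha(z))\le\Lambda'/k+\Lambda t_k\longrightarrow0.$$

Thus $\gamma_z(0)=\alpha(z)$, and likewise $\gamma_z(T)=\beta(z)$.

If $E_k(z)=E_k(z')$, the uniform distance between $\gamma_z$ and $\gamma_{z'}$ is at most $2\Lambda'/k+2\Lambda t_k$. This proves continuity in $z$. If $z\ne z'$, then $E_k(z)\neq E_k(z')$ for all large $k$, and condition 2 separates the two curves on $(0,T)$.

**Step 5. Proof of (ii).** Let $x(\cdot)$ be a $u$-trajectory on $[0,\tau]$ with $x(0)\in\alpha(Z)$, and consider any $k$ with $t_k<\tau$. The speed bound gives $x(t_{k+1})\in N_{k+1}$, so the curve meets an auxiliary patch over $J_k$. Every patch listed over $J_k$ has its final section in $O_k$. By Lemma III.4(c), $(t_k,x(t_k))\in P_{E_k}$ for some $E_k\in\mathcal E_k$.

By (III.3) and Lemma III.4(b), the curve remains in $P_{E_k}$ on $I_k\cap[0,\tau]$. Conditions 2 and 3 then imply $E_{k+1}\subset E_k$, so these sets shrink to a point $z$. For fixed $t\in(0,\tau)$ and all large $k$, both $x(t)$ and $\gamma_z(t)$ lie in the section of $P_{E_k}$ at time $t$. Its diameter is at most $4\Lambda'/k$. Hence $x=\gamma_z$ on $[0,\tau]$.

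**Step 6. Proof of (iii).** By condition 2, the set $Y=\{y_z:z\in Z\}$ has one-dimensional Hausdorff measure $\mathcal H^1(Y)=0$. Let $x(\cdot)$ be a $\tilde u$-trajectory, and fix $E\in\mathcal E_k$. For those $t\in I_k$ at which $x(t)$ is defined, put

$$y(t)=(\Psi^{w_E}_t)^{-1}(x(t)),\qquad D=\{t:x(t)=\gamma_z(t)\text{ for some }z\in E\}.$$

The curve $y$ is Lipschitz, $D$ is closed, and $y(D)\subset Y$. The area formula gives

$$\int_D|\dot y|\,dt=\int_Y\#\big(D\cap y^{-1}(a)\big)\,d\mathcal H^1(a)=0 .$$

Differentiating $x(t)=\Psi^{w_E}_t(y(t))$ away from the switching times of $w_E$, we find

$$\dot x=f(x,w_E(t))=f(x,u(t,x))\qquad\text{almost everywhere on }D.$$

The countably many sets $D$ cover all times at which $(t,x(t))\in\Gamma$. At all other times $\tilde u=u$ along the curve. Thus $x(\cdot)$ is a $u$-trajectory. □

To apply the proposition, we code $M$ by a subset of the Cantor set.

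**Lemma III.6.** *Let $\mu\in\mathcal P(M)$. There are a compact totally disconnected set $C\subset\mathbb R$, a continuous map $\theta:C\to M$ and a Borel map $\chi:M\to C$ such that $\theta\circ\chi=\mathrm{id}$, and $\theta^{-1}(x)=\{\chi(x)\}$ for $\mu$-almost every $x$.*

*Proof.* Choose a countable base of balls $B_i$ with $\mu(\partial B_i)=0$. Put $\chi(x)=\sum_{i\ge1}2\cdot3^{-i}\mathbf 1_{B_i}(x)$, and let $C$ be the closure of $\chi(M)$ in the middle-thirds Cantor set.

Suppose that $\chi(x_j)\to a$, and let $x$ be a cluster point of $(x_j)$. If $x\in B_i$, then the $i$-th digit of $a$ is $2$. Every sequence whose codes tend to $a$ therefore lies eventually in $B_i$. All such sequences converge to $x$, and we define $\theta(a)=x$. Clearly $\theta\circ\chi=\mathrm{id}$.

The points of $C$ with $i$-th digit $2$ form a relatively open set, which $\theta$ maps into $\bar B_i$. This proves continuity. Finally, if $x=\theta(a)$ lies on no $\partial B_i$, then $\mathbf 1_{B_i}(x_j)\to\mathbf 1_{B_i}(x)$ for all $i$, so $a=\chi(x)$. □

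We first treat prescribed maps. No measure enters the construction, and there is no exceptional set of initial states.

**Theorem III.7.** *Let $K\subset M$ be a nonempty Borel set and $S:K\to M$ a Borel map. Suppose that the closure of the graph of $S$ consists of admissible pairs. Then there is a feedback $\tilde u$ with the following properties.*

*(i) For every $x\in K$ and $\tau\in(0,T]$, exactly one $\tilde u$-trajectory on $[0,\tau]$ starts at $x$. For $\tau=T$ it ends at $S(x)$.*

*(ii) Every $\mu_0\in\mathcal P(M)$ with $\mu_0(K)=1$ is steered uniquely to $S_\#\mu_0$.*

*Proof.* Let $G$ be the closure of the graph, and take $C,\theta,\chi$ from Lemma III.6 for any $\mu$. Apply Proposition III.5 with

$$Z=\{(a,b)\in C\times C:(\theta(a),\theta(b))\in G\},\qquad\alpha(a,b)=\theta(a),\qquad\beta(a,b)=\theta(b).$$

For $x\in K$, put $z(x)=(\chi(x),\chi(S(x)))\in Z$. The curve $\gamma_{z(x)}$ joins $x$ to $S(x)$. We shall alter $u$ along the remaining curves so that they cease to be trajectories.

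Injective Borel images of Borel sets in Polish spaces are Borel [17, Section 15]. Therefore $Z'=z(K)$ is Borel, and so is

$$\Gamma'=\{(t,\gamma_z(t)):0<t<T,\ z\in Z\setminus Z'\}.$$

Let $(v^j)$ be a dense sequence in $U$. For $(t,x)\in\Gamma'$, put $\tilde u(t,x)=v^j$, where $j$ is the least index with $f(x,v^j)\ne f(x,u(t,x))$, provided that such an index exists. In all other cases put $\tilde u=u$. This defines a Borel feedback. The curves $\gamma_{z(x)}$ avoid $\Gamma'$, so they are $\tilde u$-trajectories.

Conversely, take a $\tilde u$-trajectory on $[0,\tau]$ starting at $x\in K$. By Proposition III.5(iii) and (ii), it is the restriction of some $\gamma_z$ with $\alpha(z)=x$.

Suppose that $z\notin Z'$. The curve solves both closed-loop equations on $[0,\tau]$. By the definition of $\tilde u$, for almost every $t\le\tau$ we then have

$$f(\gamma_z(t),v)=\dot\gamma_z(t)\qquad\text{for all }v\in U.$$

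Thus $\gamma_z$ is the trajectory from $x$ of every control, and only one point is reachable from $x$ at time $\tau$. This contradicts Lemma III.2(b). Hence $z\in Z'$, and $\alpha(z)=x$ forces $z=z(x)$. This proves (i).

The image of $\mu_0$ under the Borel map $x\mapsto\gamma_{z(x)}$ is the lift of a solution ending at $S_\#\mu_0$. Lemma II.2(a) gives (ii). □

The feedback $\tilde u$ need not have trajectories starting from every point at positive times. When only the measures are prescribed, we can keep the locally patchy feedback, which does. The proof uses a rearrangement on small cells, as is customary in comparing the problems of Monge and Kantorovich; see [21].

**Proposition III.8.** *Suppose that $\mu_0,\mu_T\in\mathcal P(M)$ have a coupling $\pi$ whose support consists of admissible pairs. Then a locally patchy feedback $u$ steers $\mu_0$ to $\mu_T$. If $\mu_0$ is non-atomic, $u$ can be chosen so that $\mu_0$-almost every point starts exactly one $u$-trajectory on $[0,T]$.*

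*Proof.* Apply Lemma III.6 to $\mu_0$, and let $\tilde\pi=(\chi\times\chi)_\#\pi$. The map $\theta\times\theta$ sends $\operatorname{supp}\tilde\pi$ into $\operatorname{supp}\pi$. Given $\kappa>0$, partition $C$ into finitely many clopen sets $C_i$ with $\operatorname{diam}\theta(C_i)<\kappa$.

Let $\nu_i$ and $\sigma_i$ be the marginals of the restriction of $\tilde\pi$ to $C_i\times C$, discarding the indices of zero mass. Let $\lambda_i$ be the monotone coupling of these two measures on the line, given by their quantile functions. Put

$$\lambda=\sum_i\lambda_i,\qquad Z=\operatorname{supp}\lambda,\qquad\alpha(a,b)=\theta(a),\qquad\beta(a,b)=\theta(b).$$

Then $\alpha_\#\lambda=\mu_0$ and $\beta_\#\lambda=\mu_T$.

If $(a,b)\in\operatorname{supp}\lambda_i$, then $a\in C_i$ and $b\in\operatorname{supp}\sigma_i$. By compactness, $(a',b)\in\operatorname{supp}\tilde\pi$ for some $a'\in C_i$. Thus $(\theta(a),\theta(b))$ is within $\kappa$ of $\operatorname{supp}\pi$. For small $\kappa$, all these pairs are admissible, and Proposition III.5 applies. The image of $\lambda$ under $z\mapsto\gamma_z$ is the lift of a solution from $\mu_0$ to $\mu_T$.

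Any two points $(a,b)$ and $(a',b')$ of $\operatorname{supp}\lambda_i$ satisfy $(a-a')(b-b')\ge0$. The vertical fibers of this support therefore span intervals with disjoint interiors. Consequently, the set $D$ of those $a\in C$ over which $Z$ has more than one point is countable.

Suppose that $\mu_0$ is non-atomic. Since $\chi$ is injective, $\mu_0(\chi^{-1}(D))=0$. For $\mu_0$-almost every $x$ we thus have $x\in\alpha(Z)$, $\theta^{-1}(x)=\{\chi(x)\}$ and $\chi(x)\notin D$. For such $x$, the set $\alpha^{-1}(x)$ is a single point. Proposition III.5(ii) completes the proof. □

We can now state the main result.

**Theorem III.9.** *Under the assumptions of Section II, let $\mu_0,\mu_T\in\mathcal P(M)$. Suppose that each point of $\operatorname{supp}\mu_T$ is robustly reachable from each point of $\operatorname{supp}\mu_0$, and that the rank condition holds on both supports. Then:*

*(i) A locally patchy $U$-valued feedback steers $\mu_0$ to $\mu_T$.*

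*(ii) If $\mu_0$ is non-atomic, this feedback can be chosen to steer $\mu_0$ to $\mu_T$ uniquely, with a unique trajectory from $\mu_0$-almost every point.*

*(iii) For arbitrary $\mu_0$, a $U$-valued feedback steering $\mu_0$ to $\mu_T$ uniquely exists if and only if $\mu_T=S_\#\mu_0$ for some Borel map $S:M\to M$.*

*Proof.* For (i) and (ii), apply Proposition III.8 with $\pi=\mu_0\otimes\mu_T$, and then Lemma II.2(a). Necessity in (iii) is Lemma II.2(b). For sufficiency, apply Theorem III.7 on the set

$$K=\{x\in\operatorname{supp}\mu_0:S(x)\in\operatorname{supp}\mu_T\},$$

which has full $\mu_0$-measure. □

The hypotheses simplify in several common situations.

**Proposition III.10.** *(a) If every point of $M$ is reachable from every point at some time $T_0<T$, then every point is robustly reachable from every point.*

*(b) If $M$ and the fields $f(\cdot,v)$ are real analytic and $y$ is robustly reachable from $x$, then $(x,y)$ is admissible.*

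*(c) For the system (II.2), let $U_0\subset U$ be a compact set with the same convex hull as $U$. Every pair admissible for $U$ is admissible for $U_0$.*

*Proof.* (a) For any horizon $T'>T_0$, apply an arbitrary control for time $T'-T_0$ and then steer to the target.

(b) By the analytic orbit theorem [3, Chapter 5], the orbits of the fields $\partial_t+f(\cdot,v)$ are immersed submanifolds whose tangent spaces are spanned by the generated Lie algebra. Trajectories stay in their orbit, because the equation can be solved locally on the orbit and has unique solutions. The orbit of $(0,x)$ contains a neighborhood of $(T,y)$, so it has dimension $d+1$. Since the fields do not depend on time, the rank condition holds at both $x$ and $y$.

(c) The two families of fields $\partial_t+f(\cdot,v)$ have the same linear span, so the rank conditions agree. Choose $p^+$ and $p^-$ as in Step 1 of Proposition III.5, using Lemma III.2(b) for $U_0$. For small $\delta$ they are joined by a $U$-valued control. By the relaxation theorem [3, Chapter 8], $U_0$-valued controls steer $p^+$ arbitrarily close to $p^-$. Openness of $\ll$ and Lemma III.2(a), both for $U_0$, give $(0,x)\ll(T,y)$. □

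In particular, for a control-affine system with a polytope of controls, Theorems III.7 and III.9 hold with feedback taking only vertex values.

**Remark III.11.** Suppose that all pairs in $M\times M$ are admissible. Theorem III.7 then realizes every Borel map $M\to M$. On the other hand, Proposition III.5 with $Z=C\times C$ gives a single feedback that steers *every* $\mu_0$ to *every* $\mu_T$: push $\mu_0\otimes\mu_T$ forward by $\chi\times\chi$ and then by $z\mapsto\gamma_z$. Without uniqueness, a steering feedback therefore need not depend on the target at all.

## IV. OPTIMAL TRANSPORT COST

Let $L:M\times U\to[0,\infty)$ be continuous. No convexity is assumed. Let $c(\tau,x,y)$ be the infimum of $\int_0^\tau L(x(t),w(t))\,dt$ over the trajectories of (II.1) from $x$ to $y$. The dynamic cost and the Kantorovich value are

$$\mathcal J(u,\mu)=\int_0^T\!\!\int_ML(x,u(t,x))\,d\mu_t\,dt,\qquad\mathcal K=\inf_\pi\int c(T,x,y)\,d\pi(x,y),$$

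where $\pi$ ranges over the couplings of $\mu_0$ and $\mu_T$.

**Theorem IV.1.** *Assume the hypotheses of Theorem III.9. Suppose also that $c$, as a function of all three variables, is continuous at each point of $\{T\}\times\operatorname{supp}\mu_0\times\operatorname{supp}\mu_T$.*

*Then $\mathcal J\ge\mathcal K$ for every feedback and every solution joining $\mu_0$ to $\mu_T$. The infimum of $\mathcal J$ over locally patchy feedback laws and their solutions joining these measures equals $\mathcal K$. If $\mu_0$ is non-atomic, the infimum is still $\mathcal K$ when the feedback is required to steer uniquely.*

*Proof.* For a lift $\eta$ of a solution, $\mathcal J$ is the $\eta$-average of the costs of the trajectories. Hence

$$\mathcal J\ge\int c(T,x,y)\,d(e_0,e_T)_\#\eta\ge\mathcal K.$$

Fix $\varepsilon>0$ and a coupling $\pi$ of cost less than $\mathcal K+\varepsilon$. Carry out the proof of Proposition III.8 with $\kappa$ so small that

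$$|c(T,x,y)-c(T,x',y)|<\varepsilon$$

whenever $x,x'\in\operatorname{supp}\mu_0$, $\operatorname{dist}(x,x')<\kappa$ and $y\in\operatorname{supp}\mu_T$. Since $\alpha(Z)=\operatorname{supp}\mu_0$ and $\beta(Z)=\operatorname{supp}\mu_T$, the function $h(z)=c(T,\alpha(z),\beta(z))$ is continuous on $Z$.

On $C_i\times C$, the measures $\lambda$ and $\tilde\pi$ have the same marginals. In each of the two cost integrals, replace $\theta(a)$ by one fixed point of $\theta(C_i)\cap\operatorname{supp}\mu_0$. The resulting integrals agree, and each replacement has total error at most $\varepsilon$. Hence $\int h\,d\lambda<\mathcal K+3\varepsilon$.

In Proposition III.5, choose $t_1$ with $2t_1\max L<\varepsilon$. At the first level only, add to (III.1) the requirement

$$\int_{I_1}L\big(\Psi^w_t(y),w(t)\big)\,dt<h(z)+\varepsilon. \tag{IV.1}$$

It can be met by joining $p^+$ to $p^-$ almost optimally. Indeed, $L\ge0$, and the optimal cost between these two points tends to $h(z)$ as $\delta\to0$.

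Condition (IV.1) is open in $(z,y)$ and persists under close approximations as in (F2). Step 1 therefore goes through unchanged. We choose its radii so that (IV.1) holds for $w=w_E$, all $z\in E$ and all $y\in B(y_E,r_E)$. The later steps need no modification.

Each $\gamma_z$ now has cost less than $h(z)+2\varepsilon$. Integration against $\lambda$ gives $\mathcal J<\mathcal K+5\varepsilon$. For non-atomic $\mu_0$, uniqueness follows from Proposition III.8 and Lemma II.2(a). □

## V. EXAMPLES

### A. Driftless Systems

Let $g_0=0$ in (II.2), and let $g_1,\dots,g_n$ be bracket generating, with sub-Riemannian distance $d_{SR}$. This includes the Grushin and unicycle models of [15] on periodic domains. Take $U=\{|v|\le R\}$ and $L=\frac12|v|^2$, where $RT$ exceeds the $d_{SR}$-diameter of $M$.

All pairs are admissible by Proposition III.10(a). For $\tau$ near $T$ we have $c(\tau,x,y)=d_{SR}(x,y)^2/(2\tau)$, which is continuous. Thus any non-atomic measure can be steered uniquely to any measure, at a cost arbitrarily close to the quadratic sub-Riemannian transport value. No hypothesis on singular minimizers is needed.

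### B. A Vehicle with Drift and Two Control Values

On $\mathbb S^1\times\mathbb T^2$, consider the Dubins car

$$\dot\vartheta=v,\qquad\dot x_1=\cos\vartheta,\qquad\dot x_2=\sin\vartheta .$$

With $U=[-1,1]$, two left turns and a straight segment join any two states in a time bounded by some $T_1$. A full circle of radius at least one adds any prescribed time of at least $2\pi$. Hence all states are mutually reachable at time $T_0=T_1+2\pi$.

By Proposition III.10, for $T>T_0$ all pairs are admissible for $U_0=\{-1,1\}$. Every Borel map of the state space is therefore realized by a feedback that always turns fully left or fully right, with a unique trajectory from each initial state.

### C. The Role of the Assumptions

The first two counterexamples rest on one observation. Suppose that all trajectories from $\operatorname{supp}\mu_0$ to $\operatorname{supp}\mu_T$ pass through a single point at some time $s\in(0,T)$, and that $\mu_T$ is not a Dirac mass. Then no feedback steers $\mu_0$ to $\mu_T$ uniquely. Indeed, in a lift of a steering solution, replace the part of every trajectory after time $s$ by that of one fixed trajectory. This gives a second solution, with a Dirac terminal measure.

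*Ordinary reachability is not enough.* On $(\mathbb R/2\pi\mathbb Z)^2$, take $T=3$, $U=[-1,1]$ and

$$\dot x_1=v,\qquad\dot x_2=1-\cos x_1 .$$

This system is analytic and control-affine, and it satisfies the rank condition everywhere. Put $H(a)=a-\sin a$. Let $\mu_0$ and $\mu_T$ be the images of Lebesgue measure on $[0,1]$ under $a\mapsto(a,-H(a))$ and $b\mapsto(b,H(b))$. The choice

$$x_1(t)=\max\{a-t,\ 0,\ b-3+t\} \tag{V.1}$$

joins $(a,-H(a))$ to $(b,H(b))$. Thus all the hypotheses of [15, Theorem III.6] hold.

Along any trajectory with these end points, $\int_0^3(1-\cos x_1)\,dt$ lies in $[0,6]$ and is congruent to $H(a)+H(b)$ modulo $2\pi$. It therefore equals $H(a)+H(b)$. The distance from $x_1(t)$ to $0$ is at least the right side of (V.1), so the value of the integral forces equality at all times. Every such trajectory passes through $(0,0)$ at time $3/2$. Unique steering is impossible, although $\mu_0$ is non-atomic.

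*The rank condition cannot be omitted for smooth systems.* On $(\mathbb R/20\mathbb Z)^2$, take $T=5$, $U=[-1,1]^2$ and

$$\dot x_1=1+v_1a(x_1),\qquad\dot x_2=v_2b(x_1).$$

Here $a$ and $b$ are smooth, not identically zero, with values in $[0,\frac12]$ and supports in $[1,2]$ and $[3,4]$, respectively. The control $v=0$ joins $(0,0)$ to $(5,0)$. The derivative of the end point with respect to a constant control, at $v=0$, is $\operatorname{diag}(\int a,\int b)$. By the implicit function theorem, $(5,0)$ is robustly reachable from $(0,0)$.

For small $\delta$, robust reachability therefore holds between the supports of the uniform measures on $[0,\delta]\times\{0\}$ and $\{5\}\times[0,\delta]$. Every trajectory joining these supports has $x_1(t)=t$ on $[2,5]$, and $x_2(t)=0$ on $[0,3]$. All of them pass through $(5/2,0)$ at time $5/2$, so unique steering is again impossible.

*Part (iii) of Theorem III.9 fails for $d=1$.* On a circle, take $\dot x=v\in[-1,1]$ with $T$ large. Let $\mu_0$ and $\mu_T$ each have three atoms, of masses $\frac17,\frac27,\frac47$, arranged in opposite cyclic orders. Then $\mu_T$ is a Borel image of $\mu_0$. Under unique steering, the proof of Lemma II.2(b) shows that each atom travels to the atom of equal mass. Two of their trajectories must meet, and continuing both along one of them gives a second solution.

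## VI. CONCLUSION

On closed manifolds of dimension at least two, robust reachability and the rank condition allow the continuity equation to be controlled without convexity. Under these hypotheses, the only obstruction to a unique closed-loop solution is that the target may fail to be a Borel image of the initial measure. For non-atomic initial measures and continuous point-to-point costs, uniqueness leaves the infimum of the transport cost unchanged.

Two questions are not settled here. Theorem IV.1 does not assert that the infimum is attained by a feedback that steers uniquely. In addition, our feedback is discontinuous. For control-affine systems with convex control sets, it is natural to ask whether almost everywhere uniqueness can be combined with smoothness on $(0,T)\times M$.

## REFERENCES

[1] A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C*, 26(6):2503–2509, 2009.

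[2] A. Agrachev and P. Lee. Optimal transportation under nonholonomic constraints. *Trans. Amer. Math. Soc.*, 361(11):6019–6047, 2009.

[3] A. Agrachev and Yu. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[4] M. Aizenman. On vector fields as generators of flows: a counterexample to Nelson's conjecture. *Ann. of Math.*, 107:287–296, 1978.

[5] L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. *Invent. Math.*, 158:227–260, 2004.

[6] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

[7] F. Ancona and A. Bressan. Patchy vector fields and asymptotic stabilization. *ESAIM Control Optim. Calc. Var.*, 4:445–471, 1999.

[8] J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 84(3):375–393, 2000.

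[9] M. Caponigro and A. Vicari. Transport maps as flows of control-affine systems. *J. Dyn. Control Syst.*, 31(3):23, 2025.

[10] Y. Chen, T. T. Georgiou, and M. Pavon. Optimal transport over a linear dynamical system. *IEEE Trans. Automat. Control*, 62(5):2137–2152, 2017.

[11] M. Duprez, M. Morancey, and F. Rossi. Approximate and exact controllability of the continuity equation with a localized vector field. arXiv:1710.09287, 2017.

[12] K. Elamvazhuthi. Benamou–Brenier formulation of optimal transport for nonlinear control systems on $\mathbb R^d$. arXiv:2407.16088, 2024.

[13] K. Elamvazhuthi. Flow matching for measure transport and feedback control of control-affine systems. arXiv:2510.02706, 2025.

[14] K. Elamvazhuthi. Notes on generative modeling for feedback control and planning. arXiv:2609.33164, 2026.

[15] K. Elamvazhuthi, S. Liu, W. Li, and S. Osher. Optimal transport of nonlinear control-affine systems. Preprint, whose numbering is used here. See also Dynamical optimal transport of nonlinear control-affine systems, *J. Comput. Dyn.*, 10, 2023.

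[16] A. Figalli and L. Rifford. Mass transportation on sub-Riemannian manifolds. *Geom. Funct. Anal.*, 20(1):124–159, 2010.

[17] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[18] B. Khesin and P. Lee. A nonholonomic Moser theorem and optimal transport. *J. Symplectic Geom.*, 7(4):381–414, 2009.

[19] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12:43–52, 1974.

[20] A. Kumar. Nonuniqueness of trajectories on a set of full measure for Sobolev vector fields. arXiv:2301.05185, 2023.

[21] A. Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Ann. Inst. H. Poincaré Probab. Statist.*, 43(1):1–13, 2007.

[22] H. J. Sussmann and V. Jurdjevic. Controllability of nonlinear systems. *J. Differential Equations*, 12:95–116, 1972.
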